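# Chromatic Nearest Neighbor Searching in Sublinear Space: The Critical Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chromatic $k$ nearest neighbor query asks for the most frequent color among the $k$ data points closest to a query point. Mount, Netanyahu, Silverman, and Wu bounded the time of such a query in terms of its *chromatic density*. We ask how large this density must be before $n$ data points can be replaced by about $n/k$, for $k$ given in advance. We show that every metric space has a *critical density* $\delta^*\in[0,2]$, determined by three kinds of point configuration.

For fixed $\delta>\delta^*$ there is a randomized summary of $O((n/k)\log^2 n)$ data points with the following property. Each query that has density above $\delta$ and a unique answer is answered exactly, with probability at least $9/10$. The constant depends only on the space and on $\delta$, and the number of colors is arbitrary. We do not bound the preprocessing time. For $0<\delta<\delta^*$, there are two-color instances (with repeated points) that have $k\ge n/2$ and require $\Omega(n)$ bits. For the $L_p$ metric in unbounded dimension, we show that $\delta^*=(1+2^p)^{1/p}-1$ for $1\le p\le2$ and $\delta^*=2$ for $p=\infty$. We give close bounds for the remaining $p$.

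**Key words:** Chromatic nearest neighbors, chromatic density, condensation, sublinear space, Minkowski metrics, query sensitive analysis.

## 1 Introduction.

Let $P$ be a multiset of $n\ge2$ points in a metric space $X$, each having one of $c\le n$ colors, and let $1\le k\le n$. For $q\in X$, let $S(q)$ consist of the $k$ points of $P$ nearest to $q$, with ties broken by a fixed order. Let $r_k(q)$ be the distance from $q$ to the furthest of them. The *chromatic $k$ nearest neighbor problem* is to report the mode, or most frequent color, of $S(q)$.

Mount et al. [13] measured the difficulty of a query as follows. Let $m_1(r)\ge m_2(r)\ge\cdots$ be the color counts in the closed ball of radius $r$ about $q$. The *excess* is

$$Exs(r)=k-m_2(r)-\sum_{i>1}m_i(r),$$

a nonincreasing function of $r$. If $r_\chi$ is the supremum of the radii with nonnegative excess, the *chromatic density* is $\delta(q)=(r_\chi-r_k)/r_k$. They showed that, for fixed dimension, $k$ and $c$, queries of high density can be answered quickly.

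Does high density also save space? A rule that polls $k$ points at a time ought to be describable by about $n/k$ points. However, a query of very high density can still be decided by a single vote, so polling a random sample does not work. We determine the density at which this saving becomes possible.

The closest earlier work is that of Har-Peled and Kumar [7], who approximate the distance $r_k(q)$. They obtain a factor of 5 in any metric space from $O(n/k)$ points, and a factor of $1+\epsilon$ in $R^d$ with space roughly $(n/k)/\epsilon^{d+1}$. The standard greedy choice of disjoint balls (see, e.g., [2]) improves 5 to 3, which corresponds to density 2. We know of no published dimension-free bound below this value, and of no matching lower bound.

Condensation of the 1-nearest neighbor rule goes back to Hart [8]. Gottlieb et al. [6] and Flores-Velazco and Mount [5] give size bounds that are exponential in the doubling dimension, and the latter also use chromatic density. Xue and Kpotufe [16] relabel a subsample by the $k$ nearest neighbor rule, with a statistical guarantee. The exact structures of van der Horst et al. [9] use at least linear space.

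For $\delta>0$, call $q$ *$\delta$-dense* if $Exs((1+\delta)r_k(q))\ge0$ and $S(q)$ has a unique mode. The first condition holds whenever $\delta(q)>\delta$. We use density only through the following weighted form of Lemma 1.1 of [13].

**Lemma 1.1** *Let $q$ be $\delta$-dense. Let $u:P\to[0,1]$ be supported within distance $(1+\delta)r_k(q)$ of $q$ and have total weight $k+s$, where $s\ge0$. Then, under $u$, the mode of $S(q)$ outweighs every other color by at least $s$.*

**Proof:** Let $m_1\ge m_2\ge\cdots$ be the color counts in this ball. Color 1 has weight at least $k+s-\sum_{i>1}m_i\ge m_2+s$, and every other color has weight at most $m_2$. Applying this to the indicator of $S(q)$ shows that color 1 is the mode of $S(q)$. □

Next we describe the obstacles to saving space. Given a radius $r>0$ and a ratio $\alpha>1$, call two points *near* if their distance is at most $r$, and *far* if it exceeds $\alpha r$. A pair may be neither. A *pattern* of order $N\ge2$ and ratio $\alpha$ consists of a radius $r$, a *hub* $o\in X$, points $y_1,\dots,y_N$ near $o$, and one of the following.

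**Star:** Points $v_1,\dots,v_N$, where $v_j$ is near $y_i$ if $i=j$ and far otherwise.

**Co-star:** Points $v_1,\dots,v_N$, where $v_j$ is far from $y_i$ if $i=j$ and near otherwise.

**Window:** Points $v_1,\dots,v_N$ and $v'_1,\dots,v'_N$. If $j\le i$, then $y_i$ is near $v_j$ and far from $v'_j$. If $j>i$, then $y_i$ is far from $v_j$ and near $v'_j$.

The *critical density* $\delta^*(X)$ is the supremum of $\alpha-1$ over all $\alpha$ for which $X$ contains patterns of ratio $\alpha$ and every order. It is 0 if there is no such $\alpha$. Every pattern has a point near one $y_i$ and far from another, so the triangle inequality gives $\delta^*(X)\le2$.

A *summary of size $s$* is a list of $s$ points of $P$, with their colors and $O(s\log n)$ further bits. The search algorithm sees only the summary and the distances among the listed points and the query. Our main result is the following.

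**Theorem 1.1** *Let $X$ be a metric space and let $\delta>0$.*

*(i) Suppose that $\delta>\delta^*(X)$. For every $P$ and $k$ there is a randomized summary of size $O((n/k)\log^2n)$ from which each $\delta$-dense query is answered correctly with probability at least $9/10$, using $O((n/k)\log^2n)$ distance evaluations. The constants depend only on $X$ and $\delta$.*

*(ii) Suppose that $\delta<\delta^*(X)$. For every odd $k\ge3$ there is a multiset of $n\le2k$ locations with the following property. Any randomized encoding of its two-colorings from which each $\delta$-dense query is answered correctly with probability at least $2/3$ needs $\Omega(n)$ bits, even if the locations are known. If $X$ is a normed space, there is also such a multiset for every $n\ge2k$.*

When the locations are known, the summary in (i) takes $O((n/k)\log^3n)$ bits, so the two parts are directly comparable. The same threshold governs the estimation of $r_k(q)$ within a factor of $1+\delta$ (see the ends of Sections 3 and 5).

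The idea behind (i) is to split the evidence for a query into two parts, each checkable by sampling. The first is a *core*, which must be counted exactly. In the absence of large co-stars, a suitably biased sample detects even one core point that is far from the query. The second is a *reserve*, in which the query must find enough surplus points to absorb the sampling error. The main work is to show that, when no such surplus is available, the space contains a pattern.

Our second result evaluates the critical density for Minkowski metrics. The sequence space $\ell_p$ contains $R^d$ with the $L_p$ metric for every $d$, so the resulting summaries have sizes independent of the dimension.

**Theorem 1.2** *For $1\le p\le2$ we have $\delta^*(\ell_p)=(1+2^p)^{1/p}-1$, and $\delta^*(\ell_\infty)=2$. In these cases, for each fixed $0<\delta<\delta^*$, Theorem 1.1(ii) already holds in dimension $O(\log k)$. For $2<p<\infty$,*

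$$\frac{1+3^p}{2}\ \le\ \bigl(1+\delta^*(\ell_p)\bigr)^p\ \le\ 5\cdot3^{p-2}.$$

Thus the critical density is 2 for the Manhattan and max metrics and $\sqrt5-1$ for the Euclidean metric. For $L_4$ it lies between 1.53 and 1.60.

Section 2 constructs the summary and Section 3 gives the search algorithm. Section 4 proves the lemma on which both depend. Section 5 gives the lower bound, and Section 6 proves Theorem 1.2.

## 2 Preprocessing.

Throughout Sections 2–4, fix $\delta>\delta^*(X)$, and write *dense* for $\delta$-dense. Choose $\alpha$ with $1+\delta^*(X)<\alpha<1+\delta$, and $N\ge2$ such that $X$ has no pattern of order $N$ and ratio $\alpha$. Put $\ell=1+\lfloor\log_2k\rfloor$.

First consider a single hub $o$ and radius $r>0$. Let $B(y)$ be the set of data points that are not far from $y$. Let $Y(o,r)$ be the set of dense queries $y$ that are near $o$ and have $r_k(y)\le r$.

**Lemma 2.1** *Let $(y,v)$ be a finitely supported random pair with $y$ near $o$, and let $(y',v')$ be an independent copy.*

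*(i) If $v$ is always near $y$, then $\Pr[v'\text{ is not far from }y]\ge1/N^2$.*

*(ii) If $v$ is always far from $y$, then $\Pr[v'\text{ is not near }y]\ge1/N^2$.*

**Proof:** Take $N$ independent copies. They never form a star or a co-star, so the stated event occurs for at least one of the $N(N-1)$ ordered pairs of copies. Now apply the union bound. □

We use the minimax theorem twice, in the spirit of the sample compression argument of Moran and Yehudayoff [12]. Both games are finite, since a query $y$ matters only through $S(y)$, $B(y)$, and the set of data points near it.

**Lemma 2.2** *For each nonempty $C\subseteq P$ there is a distribution $\pi_C$ on $C$ such that every $y$ near $o$ with $C\not\subseteq B(y)$ satisfies*

$$\pi_C\{v: v\text{ is not near }y\}\ge1/N^2.$$

**Proof:** If there is no such $y$, any distribution will do. Otherwise, given a distribution on such points $y$, choose for each one a point $v\in C$ far from it. By Lemma 2.1(ii), the distribution of $v$ satisfies the inequality on average over $y$. The minimax theorem gives one distribution that works for every $y$. □

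A *certificate* consists of a *core* $C\subseteq P$ and a *reserve* $w:P\to[0,1]$. The reserve vanishes on $C$, and its total weight $\|w\|$ is an integer. If $w=0$, we require that $C=S(x)$ for some dense $x$. The certificate *serves* $y\in Y(o,r)$ if

$$\pi_C\{v:v\text{ is not near }y\}\le\frac1{4N^2},\tag{1}$$

$$|C|+w(B(y))\ge k+\gamma\|w\|.\tag{2}$$

Condition (1) is omitted if $C$ is empty. The constant $\gamma>0$ depends only on $N$. It is specified in Section 4, where we prove the following lemma.

**Lemma 2.3** *For every finitely supported distribution $\mu$ on $Y(o,r)$, some certificate serves a set of queries of $\mu$-measure at least $\gamma/\ell$.*

By the minimax theorem, if $Y(o,r)$ is nonempty there is a distribution $\mathcal D(o,r)$ on certificates that serves each of its members with probability at least $\gamma/\ell$.

Let $\lambda=(1+\delta)/\alpha>1$. To build the summary, draw $\lceil4n/k\rceil$ hubs independently and uniformly from $P$, and process each hub $o$ as follows.

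(a) (Basic record) Among the dense $x$ with $o\in S(x)$, choose one minimizing $R=\max_{v\in S(x)}dist(o,v)$. If there is none, discard $o$. Store $o$, a point realizing $R$, and the mode of $S(x)$.

(b) (Certificates) For each radius $r=\lambda^jR/2<\lambda R/\delta$, where $j=0,1,\dots$, such that $Y(o,r)$ is nonempty, draw $\lceil4\ell/\gamma\rceil$ independent certificates from $\mathcal D(o,r)$.

(c) (Samples) For each certificate, store $j$, $|C|$ and $\|w\|$. Store a list $I$ of $\Theta(\log n)$ independent samples from $\pi_C$, and a list $J$ of $\Theta(\log n)$ independent samples from $w/\|w\|$. A list is empty if its distribution is undefined. Store the count in $C$ of each color appearing in $J$. Also store one most frequent color of $C$, with its count.

Each hub has $O(1)$ radii, so the summary has size $O((n/k)\,\ell\log n)=O((n/k)\log^2n)$.

## 3 Search Algorithm.

The search collects *offers*, each consisting of a radius and a color. For a certificate $(C,w)$, let $C_z$ be the number of points of color $z$ in $C$. Let $\hat w_z$ be $\|w\|$ times the fraction of $J$ that has color $z$ and is not far from $q$, and let $\hat w=\sum_z\hat w_z$. These estimates are zero if $w=0$.

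(a) (Basic offers) Each basic record offers its stored color, with radius $dist(q,o)+R$.

(b) (Certified offers) A certificate with hub $o$ and radius $r$ makes an offer if all of the following hold:

- $q$ is near $o$;
- at most a $1/(2N^2)$ fraction of $I$ is not near $q$;
- $|C|+\hat w\ge k+\frac34\gamma\|w\|$.

It offers a color $z$ maximizing $C_z+\hat w_z$, with radius $\alpha r$.

(c) (Answer) Return the color of an offer of smallest radius, or an arbitrary color if there is no offer.

The maximum in (b) is attained at a stored color, because $\hat w_z=0$ for colors absent from $J$.

Fix $q$. Call the samples *accurate* if the following holds for every certificate. The fraction computed from $I$ is within $1/(4N^2)$ of its expectation, and $\hat w$ and all the $\hat w_z$ are within $\gamma\|w\|/8$ of theirs. There are $O(n)$ certificates and at most $n$ colors. By Hoeffding's inequality, lists of length $\Theta(\log n)$ make the samples accurate with probability at least $0.95$.

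**Lemma 3.1** *Suppose that $q$ is dense and the samples are accurate. Then every certificate that serves $q$ makes an offer. Every offer has radius at least $r_k(q)$, and every offer of radius at most $(1+\delta)r_k(q)$ has the correct color.*

**Proof:** The first claim follows from (1), (2) and accuracy.

The ball about $q$ with the radius of a basic offer contains the corresponding set $S(x)$. This set has $k$ points and a unique mode, so Lemma 1.1 with $s=0$ gives the other two claims for such offers.

If a certificate makes an offer, the $\pi_C$-measure of the points not near $q$ is at most $3/(4N^2)$. By Lemma 2.2, $C\subseteq B(q)$. If $w=0$, the preceding argument applies. Otherwise let $u$ equal 1 on $C$, equal $w$ on $B(q)\setminus C$, and vanish elsewhere. Its total weight is at least $k+\frac58\gamma\|w\|$, so $\alpha r\ge r_k(q)$. If $\alpha r\le(1+\delta)r_k(q)$, then by Lemma 1.1 the correct color leads by at least $\frac58\gamma\|w\|$. Each color's weight is estimated within $\gamma\|w\|/8$, so the correct color is offered. □

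**Proof of Theorem 1.1(i):** Let $q$ be dense. With probability at least $1-e^{-4}$, some hub $o$ lies in $S(q)$. The minimality of its value $R$ gives $R\le2r_k(q)$. If $r_k(q)\ge R/\delta$, its basic offer has radius at most $(1+\delta)r_k(q)$.

Otherwise one of the radii used for $o$ satisfies $r_k(q)\le r<\lambda r_k(q)$. Then $q\in Y(o,r)$ and $\alpha r\le(1+\delta)r_k(q)$. With probability at least $1-e^{-4}$, one of the certificates drawn for $(o,r)$ serves $q$.

By Lemma 3.1, the answer is therefore correct except with probability $2e^{-4}+0.05<0.1$. □

If there is only one color, every query is dense. In that case the proof shows that the smallest offered radius lies between $r_k(q)$ and $(1+\delta)r_k(q)$ with probability at least $9/10$.

## 4 Analysis of the Certificates.

In this section we prove Lemma 2.3. For $y\in Y(o,r)$, define its *slack* to be $Z(y)=B(y)\setminus S(y)$. A data point outside $Z(y)$ either belongs to $S(y)$, and so is near $y$, or is far from $y$.

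Our first lemma says that many queries cannot all differ from one another outside their slack. It is a form of the theorem of Balogh and Bollobás on unavoidable traces [1], and we include a proof. Related configurations are used algorithmically in [4].

**Lemma 4.1** *There is an $m=m(N)\ge2$ with the following property. For any $y_1,\dots,y_m\in Y(o,r)$, there are $i\ne j$ such that $S(y_i)\setminus S(y_j)\subseteq Z(y_1)\cup\dots\cup Z(y_m)$.*

**Proof:** Suppose not. For $i<j$, choose $a_{ij}\in S(y_j)\setminus S(y_i)$ and $b_{ij}\in S(y_i)\setminus S(y_j)$ outside all the slacks. Each of these points is either near or far from each $y_h$. In particular, $a_{ij}$ is far from $y_i$ and near $y_j$.

Label each triple of indices with six bits, recording for each of its pairs the status of the two chosen points at the third query. If $m$ is large enough, Ramsey's theorem gives $N+1$ indices whose triples all have the same label. Renumber them $0,\dots,N$. For $h\ne i,j$, the status of $a_{ij}$ at $y_h$ now depends only on whether $h$ comes before, between, or after $i$ and $j$.

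- If "before" and "after" are both far, the points $a_{j-1,j}$ give a star.
- If both are near, the same points give a co-star.
- Suppose that "before" is near and "after" is far. If "between" is near, the points $a_{iN}$ give a co-star. If "between" is far, the points $a_{0j}$ give a star.

Hence "before" is far and "after" is near, so $a_{j-1,j}$ is near $y_i$ exactly when $j\le i$. Reversing the order shows that $b_{j-1,j}$ is near $y_i$ exactly when $j>i$. These points form a window of order $N$, a contradiction. □

We use the constants

$$\beta=\frac1{8m^2N^2},\quad \eta=\frac\beta{4N^2},\quad L=\frac{16m}\eta,\quad M=\frac{16mN^2L}\eta,\quad \gamma=\frac1{12mLM},$$

and put $\theta=1/(8m^2\ell)$. Note that $M$ is an integer and that $\beta\theta\ge\gamma/\ell$. From now on all queries lie in the support of $\mu$, and fractions of sets of queries are measured by $\mu$.

Let $D(x,y)=|S(x)\setminus S(y)|$. This is symmetric, since both sets have $k$ points. Let $\Gamma(x,t)=\{y:D(x,y)\le t\}$. Given a nonempty $F\subseteq\Gamma(x,t)$, let $f(v)$ be the fraction of $y\in F$ with $v\in S(y)$. Then

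$$\sum_{v\in S(x)}(1-f(v))\le t\qquad\text{and}\qquad\sum_{v\notin S(x)}f(v)\le t.\tag{3}$$

Define the *core of $F$ about $x$* to be $C=\{v\in S(x):f(v)\ge1-\eta\}$.

**Lemma 4.2** *This core satisfies $k-t/\eta\le|C|\le k$, and (1) fails for at most a $\beta$ fraction of $F$.*

**Proof:** The first claim follows from (3). The left side of (1) is at most $\pi_C(C\setminus S(y))$, whose average over $F$ is at most $\eta$. By Markov's inequality, (1) fails for at most a $4N^2\eta=\beta$ fraction. □

It therefore suffices to find a set $F$ with $\mu(F)\ge\theta$, and a nonzero reserve for its core, such that (2) holds for a $2\beta$ fraction of $F$. Since $|C|\le k$, the reserve is automatically nonzero whenever the left side of (2) exceeds $k$.

Let $\rho(y)$ be the least integer $t\ge0$ with $\mu(\Gamma(y,t))\ge\theta$. If $\rho(x)=0$ for some $x$, the certificate $(S(x),0)$ serves all of $\Gamma(x,0)$, and we are done. Otherwise all values of $\rho(\cdot)$ lie in $[1,k]$. Then for some power of two $\rho$, the set

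$$G=\{y:\rho\le\rho(y)<2\rho\}$$

has measure at least $1/\ell$. We consider two cases, according to how widely $G$ is spread under $D$.

### 5.1 Scattered Case

Suppose that $G$ contains $x_1,\dots,x_m$ with $D(x_i,x_j)>L\rho$ for all $i\ne j$. Let $F_h=\Gamma(x_h,2\rho)$, which has measure at least $\theta$, and let $C_h$ be its core about $x_h$. For $i\ne j$, put $E_{ij}=S(x_i)\setminus S(x_j)$.

Call $y$ *loose for $(i,j)$* if $|Z(y)\cap E_{ij}|\ge|E_{ij}|/(2m)$. Suppose that $y\in F_h$ is loose for $(i,j)$, and let $w$ be the indicator of $E_{ij}\setminus S(x_h)$. Since $|Z(y)\cap S(x_h)|\le2\rho$,

$$|C_h|+w(B(y))\ \ge\ k-\frac{2\rho}\eta+\frac{|E_{ij}|}{2m}-2\rho\ \ge\ k+\frac{|E_{ij}|}{4m}.$$

Thus (2) holds. So we are done if, for some $h,i,j$, at least a $1/m^2$ fraction of $F_h$ is loose for $(i,j)$.

Otherwise, as there are fewer than $m^2$ pairs, each $F_h$ contains a query $y_h$ that is loose for no pair. The slacks of $y_1,\dots,y_m$ together cover less than half of each $E_{ij}$. All but at most $4\rho$ points of $E_{ij}$ lie in $S(y_i)\setminus S(y_j)$, and $4\rho<|E_{ij}|/2$. This contradicts Lemma 4.1.

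### 5.2 Concentrated Case

In the remaining case, a maximal subset of $G$ with pairwise distances above $L\rho$ has fewer than $m$ members. Hence for some $x$ the set $F=G\cap\Gamma(x,L\rho)$ has measure at least $1/(m\ell)$. Let $C$ be its core about $x$, and define $f$ as above.

Call a data point $v$ *rare* if $v\notin S(x)$ and $f(v)\le1/(2M)$. Let $E$ be the set of data points that are neither rare nor in $C$. By (3),

$$k-|C|\le L\rho/\eta\qquad\text{and}\qquad|E|\le L\rho/\eta+2ML\rho\le3ML\rho.$$

Let $F'$ consist of those $y\in F$ for which $S(y)$ has more than $\rho/(4m)$ rare points.

*Suppose first that $F'$ is at least half of $F$.* For each $y\in F'$, choose a set $T(y)\subseteq S(y)$ of $b=\lfloor\rho/(4m)\rfloor+1$ rare points. Draw $y'$ from $\mu$ conditioned on $F'$, and put

$$w(v)=M\cdot\Pr[v\in T(y')].$$

This is supported on rare points, where $w(v)\le2Mf(v)\le1$, and $\|w\|=Mb$.

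Apply Lemma 2.1(i) to a random $y\in F'$ and a uniformly random point of $T(y)$. It shows that the average of $w(B(y))$ over $F'$ is at least $Mb/N^2$. Therefore $w(B(y))\ge Mb/(2N^2)$ for at least a $1/(2N^2)$ fraction of $F'$. The choice of $M$ gives $Mb/(4N^2)\ge L\rho/\eta$, so these queries satisfy

$$|C|+w(B(y))\ge k+\frac{\|w\|}{4N^2}.$$

Thus (2) holds for at least a $1/(4N^2)\ge2\beta$ fraction of $F$, as required.

*Suppose next that $F'$ is less than half of $F$.* Let $w$ be the indicator of $E$. Call $y\in F\setminus F'$ *loose* if $|Z(y)\cap(C\cup E)|\ge\rho/(2m)$. For such $y$,

$$|C|+w(B(y))\ \ge\ |B(y)\cap(C\cup E)|\ \ge\ k-\frac\rho{4m}+\frac\rho{2m}\ =\ k+\frac\rho{4m}.$$

Since $\gamma|E|\le\rho/(4m)$, condition (2) holds. So we are done if the loose queries make up a quarter of $F$.

Otherwise the queries of $F\setminus F'$ that are not loose have measure at least $1/(4m\ell)=2m\theta$. For $y\in G$, the set $\Gamma(y,\rho-1)$ has measure less than $\theta$. We can therefore choose $m$ of these queries greedily so that $D(y_i,y_j)\ge\rho$ for all $i\ne j$.

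Each set $S(y_i)\setminus S(y_j)$ then has at least $\rho-\rho/(4m)>\rho/2$ points in $C\cup E$. The $m$ slacks together cover fewer than $\rho/2$ points of $C\cup E$. This contradicts Lemma 4.1 and completes the proof of Lemma 2.3. □

## 5 Lower Bound.

We now prove Theorem 1.1(ii). Let $k=2N-1$, and take a pattern of order $N$ and ratio $\alpha=1+\delta$. Represent the two colors by $+1$ and $-1$. Given $s\in\{-1,+1\}^N$, place data points as follows.

**Star:** Place a point of color $s_j$ at each $v_j$. Place $N-1$ points of each color at the hub.

**Co-star:** Place a point of color $-s_j$ at each $v_j$. Place $N$ points, of colors $s_1,\dots,s_N$, at the hub.

**Window:** Place a point of color $s_j$ at each $v_j$, and a point of color $s_{j-1}$ at each $v'_j$, where $s_0=1$. Place $N-1$ points, of colors $-s_1,\dots,-s_{N-1}$, at the hub.

In each case there are at most $2k$ points, and their locations do not depend on $s$. Exactly $k$ of them are near $y_i$, and all the others are far from it. The colors of the near points sum to $s_i$. For the window, this is the identity

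$$\sum_{j\le i}s_j+\sum_{j>i}s_{j-1}-\sum_{j<N}s_j=s_i.$$

The ball of radius $(1+\delta)r_k(y_i)\le\alpha r$ about $y_i$ contains only these $k$ points. Hence $y_i$ is $\delta$-dense, with answer $s_i$.

An encoding thus allows any requested bit of $s$ to be recovered with probability $2/3$. This is the one-way index problem, which requires $\Omega(N)$ bits even with shared randomness [10].

In a normed space, take $\lfloor n/(2k)\rfloor$ widely separated translates of the construction, each with its own string $s$, and pad with distant points. This encodes $\Omega(n)$ bits. □

For distance estimation, fix $s_1=+1$ and delete the points of color $-1$. The $N$th nearest remaining point to $y_i$ is near it if $s_i=+1$, and far from it otherwise. So estimating that distance within a factor of $1+\delta$ also requires $\Omega(N)$ bits.

## 6 Minkowski Metrics.

The exact value in Theorem 1.2 comes from the following moment inequality. We reduce powers to the Huber function, a device used by Pinelis [15] for inequalities of von Bahr–Esseen type.

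**Lemma 6.1** *Let $(U,W)$ be a finitely supported pair of real random variables, let $V=U+W$, and let $V'$ be an independent copy of $V$. For $1\le p\le2$,*

$$\mathbb E|U-V'|^p\le(1+2^{p-1})\,\mathbb E|U|^p+2^{p-1}\,\mathbb E|W|^p.$$

**Proof:** Let $H(x)=x^2$ for $|x|\le1$, and $H(x)=2|x|-1$ otherwise. For $1<p<2$, the integral $\int_0^\infty H(x/t)\,t^{p-1}dt$ is a positive constant times $|x|^p$. The cases $p=1,2$ follow by continuity. It therefore suffices to prove

$$\mathbb EH(U-V')\le\mathbb E\left[H(U)+\tfrac12H(2U)+\tfrac12H(2W)\right].$$

Put

$$K(x,y)=H(x)+H(y)-H(x-y),\qquad\sigma=\tfrac12H(2U)+\tfrac12H(2W)-H(V).$$

We must show that $\mathbb EK(U,V')+\mathbb E\sigma\ge0$. Let $\tau(x)$ be $x$ clipped to $[-1,1]$, and let $g(x)$ be $x-1$ clipped to $[0,1]$.

We first claim that

$$K(x,y)\ge2\tau(x)\tau(y)+g(2x)g(y).\tag{4}$$

Indeed, $K(x,y)=2\int_0^x\int_0^y\mathbf 1[|s-t|\le1]\,dt\,ds$. Consider the rectangle with corners $(0,0)$ and $(\tau(x),\tau(y))$. If $x$ and $y$ have opposite signs, the region contributing to the integral lies inside this rectangle. If they have the same sign, the region contains it. This proves (4) unless $x>1/2$ and $y>1$. In that case the part of the region with $t>1$ contributes at least

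$$2\int_0^{\tau(x)}\min(s,g(y))\,ds\ \ge\ \tau(x)^2g(y)\ \ge\ (2\tau(x)-1)g(y)\ =\ g(2x)g(y),$$

which completes the proof of (4).

Next put $\xi=(\tau(2U)-\tau(V))_+$ and $\zeta=(g(2U)-2g(V))_+$. We claim that

$$\sigma\ge\frac{\xi^2+(\xi+\zeta)^2}4.\tag{5}$$

Since $V$ is the midpoint of $2U$ and $2W$,

$$\sigma=\int_{-1}^1\bigl(|2U-V|-|s-V|\bigr)_+\,ds.$$

If $\xi=\zeta=0$, the claim is clear. Otherwise $2U>V$, and the interval $[\tau(V),\tau(2U)]$ contributes at least $\xi^2/2+\xi g(2U)\ge\xi^2/2+\xi\zeta$. This proves (5) when $\xi\ge\zeta/2$.

If $\xi<\zeta/2$, then $2U>1$ and $\tau(V)>1/2$. We also have $2W\le\tau(V)-\zeta$, as follows.

- If $V\le1$, then $\zeta\le2U-1$, so $2W=2V-2U\le V-\zeta$.
- If $V>1$, then $\zeta>0$ forces $g(V)=V-1$, so $\zeta\le(2U-1)-2(V-1)=1-2W$.

Hence the interval $[\tau(V)-\zeta,\tau(V)]$ contributes a further $\zeta^2/2$ or more, and (5) follows.

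Finally, let $a=\mathbb E\tau(U)$, $b=\mathbb E\tau(V)$, $A=\mathbb Eg(2U)$, $\bar\xi=\mathbb E\xi$ and $\bar\zeta=\mathbb E\zeta$. If $ab\ge0$, then (4) and (5) finish the proof. Otherwise, negating both $U$ and $W$ at the outset if necessary, we may assume that $a>0>b$.

The inequality $2\tau(x)\le\tau(2x)+g(2x)$ gives $0<2a-b\le A+\bar\xi$. Therefore

$$-2ab\le\frac{(2a-b)^2}4\le\frac{(A+\bar\xi)^2}4.$$

Also $\mathbb Eg(V)\ge(A-\bar\zeta)/2$. By (4), (5) and Jensen's inequality,

$$\mathbb EK(U,V')+\mathbb E\sigma\ \ge\ -\frac{(A+\bar\xi)^2}4+\frac{A(A-\bar\zeta)}2+\frac{\bar\xi^2+(\bar\xi+\bar\zeta)^2}4\ =\ \frac{(A-\bar\xi-\bar\zeta)^2}4\ \ge\ 0.\qquad\square$$

### 6.1 Constructing Patterns

Let $p<\infty$, and let $U$ be a bounded random variable with $\mathbb E|U|^p=1$. Let $U'$ be an independent copy. Put the hub at the origin of $R^d$, let all coordinates of $y_1,\dots,y_N$ be independent copies of $U/d^{1/p}$, and let $v_i=2y_i$.

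Fix a tolerance. By Hoeffding's inequality, for some $d=O(\log N)$ the following hold within that tolerance, simultaneously for all $i\ne j$, with positive probability:

$$\|y_i\|_p^p=\|y_i-v_i\|_p^p\approx1,\qquad\|y_i-v_j\|_p^p\approx\mathbb E|U-2U'|^p.$$

This gives stars of every order and of any fixed ratio $\alpha$ with $\alpha^p<\mathbb E|U-2U'|^p$.

If $U$ is a random sign, this expectation is $(1+3^p)/2$. If $U$ equals $t^{-1/p}$ with probability $t$ and is 0 otherwise, the expectation is $(1-t)(1+2^p)+t$, which tends to $1+2^p$ as $t\to0$.

For $p=\infty$, take distinct sign vectors $y_i$ in dimension $\lceil\log_2N\rceil$, and let $v_i=2y_i$. This is a star of any ratio below 3.

These examples give all the lower bounds in Theorem 1.2, and the claim about the dimension. Since $\delta^*\le2$ always, they settle the case $p=\infty$.

### 6.2 Excluding Patterns

Let $p<\infty$, and suppose that $\ell_p$ contains patterns of ratio $\alpha>1$ and every order. Then one of the three kinds occurs with unbounded order. Normalize each pattern so that $o=0$ and $r=1$. We use the Riesz–Thorin theorem, as is done for related moment inequalities in [14].

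**Stars.** Apply Lemma 6.1 to each coordinate of $(U,W)=(y_i,v_i-y_i)$, where $i$ is uniformly random, and sum over the coordinates. For $p\le2$ this gives

$$(1-1/N)\,\alpha^p\le1+2^p.$$

For $p>2$, consider the linear map $(U,W)\mapsto U-V'$. Regard its input as a function on two copies of the probability space, with the measures multiplied by 3 and 2, respectively. Its $L_2$ norm is at most 1, by Lemma 6.1 applied to real and imaginary parts. Its $L_\infty$ norm is at most 3. By interpolation,

$$\mathbb E|U-V'|^p\le3^{p-2}\bigl(3\,\mathbb E|U|^p+2\,\mathbb E|W|^p\bigr).$$

Summing over the coordinates gives $(1-1/N)\,\alpha^p\le5\cdot3^{p-2}$.

**Co-stars.** For a function $\Phi$ of two uniformly random indices, define

$$(\Lambda\Phi)(i)=\mathbb E_j\Phi(i,j)+\mathbb E_j\Phi(j,i)-\mathbb E\Phi.$$

The operator $\Lambda$ has norm at most 3 on $L_1$ and on $L_\infty$. It has norm at most $\sqrt2$ on $L_2$, because the mean of $\Phi$ and its two centered conditional means are mutually orthogonal projections of $\Phi$. Interpolation gives $\|\Lambda\|_p^p\le3^{2-p}2^{p-1}\le3$ for $p\le2$, and $\|\Lambda\|_p^p\le2\cdot3^{p-2}$ for $p\ge2$.

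Apply this to each coordinate of $\Phi(i,j)=y_i-v_j$. Here $(\Lambda\Phi)(i)=y_i-v_i$, and $\alpha<\|y_i-v_i\|_p\le3$. Hence

$$\alpha^p\le\|\Lambda\|_p^p\,(1+3^p/N).$$

As $N\to\infty$, this bound is no larger than the one for stars.

**Windows.** An ultraproduct of $L_p$ spaces is an $L_p$ space [3]. Windows of unbounded order would therefore give bounded infinite sequences in an $L_p$ space with $\|y_i-v_j\|\le1$ for $j\le i$ and $\|y_i-v_j\|\ge\alpha$ for $j>i$. Krivine and Maurey [11] proved that, for $1\le p<\infty$, bounded sequences in $L_p$ satisfy

$$\lim_i\lim_j\|y_i-v_j\|=\lim_j\lim_i\|y_i-v_j\|,$$

where the limits are taken along free ultrafilters. Here the left side would be at least $\alpha$ and the right side at most 1. So windows of ratio $\alpha$ have bounded order.

Letting $N\to\infty$ in the first two cases completes the proof of Theorem 1.2. □

## 7 Conclusions

Chromatic density determines whether the $k$ nearest neighbor rule can be stored in about $n/k$ points. Above the critical density of the space it can, up to logarithmic factors and a small probability of error per query. Below it, a constant number of bits per data point may be needed. Stars, co-stars and windows are the only obstacles.

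Several questions remain. Our preprocessing relies on the minimax theorem and our constants on Ramsey's theorem, so we claim no efficient construction. We have not treated the case $\delta=\delta^*$, and we do not know whether the logarithmic factors are needed. For $2<p<\infty$, Theorem 1.1 shows that there is a sharp threshold, but we have only bounded its value. We conjecture that the lower bound in Theorem 1.2 is exact.
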